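\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Cx}{\mathbf{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\minimize}{minimize}

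\title{A Hopf--Cole transformation for the free entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Léger's geometric Hopf--Cole theorem assumes that the gradient of the potential is affine. We construct a Hopf--Cole transformation for a potential on the Wasserstein space of the line whose gradient is quadratic and nonlocal: the free entropy with a quadratic confinement. On analytic states near the semicircle law, it turns the Euler--Lagrange equations into a backward and a forward gradient flow. We also prove that every finite-action minimizer of Matytsin's problem between compactly supported measures obeys a product formula for two Cauchy transforms. This is a free analogue of Schrödinger's factorization, and after a change of time it is the same transformation.
\end{abstract}

\maketitle

\section{Introduction}

This paper shows by an example that the geometric Hopf--Cole transformation of Léger~\cite{leger} has a counterpart beyond the assumptions under which it was found. Léger attaches an analogue of the Schrödinger bridge problem to any potential on a Riemannian manifold. He splits its Euler--Lagrange equations into a backward and a forward gradient flow when the potential is nondegenerate and both its gradient and the inverse metric are affine in some chart. The entropy on Wasserstein space meets these conditions because the heat equation is linear. Our example is the logarithmic energy on the line, which is Voiculescu's free entropy up to sign and normalization. Its gradient flow is nonlinear and nonlocal. Its bridge problem is Matytsin's variational problem, which gives the large $N$ limit of the Harish-Chandra--Itzykson--Zuber integral.

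We prove a global result and a local one. Let $(\varrho,u)$ be the density and velocity of a finite-action minimizer between two compactly supported measures, let $F=u+i\pi\varrho$, and let $G$ denote the Cauchy transform. We show that there are two probability measures $a_0,a_1$ and a constant $\kappa>0$ such that
\[
G_{a_0}\big(X-sF\big)\,G_{a_1}\big(X+(1-s)F\big)=\kappa
\]
at almost every time $s$ and position $X$ where $\varrho>0$. The marginals need not be smooth, small or of connected support. The measures $a_0,a_1$ play the role of the Schrödinger potentials. After a change of time, which adds a quadratic confinement to the potential, they generate a forward and a backward gradient flow, and the formula no longer contains the time. The local result says that this time-independent formula is a change of variables near the semicircle law, in a class of analytic states, and that it decouples the Euler--Lagrange equations there.

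Léger and Li~\cite{legerli} studied Léger's change of variables for general potentials, including interaction energies. It is symplectic, but in general it leaves the equations coupled. The same is true of the transformation used in~\cite{ech} for the mean-field Schrödinger problem of~\cite{bcgl}. On the random matrix side, the variational problem is due to Matytsin~\cite{matytsin}, and was justified and analyzed by Guionnet and Zeitouni~\cite{gz} and Guionnet~\cite{guionnet}; see~\cite{bgh,mm} for later work. Its Euler--Lagrange equation is the complex Burgers equation, whose solutions are described by complex curves~\cite{matytsin,ko}. The closest antecedents of our formula are the parametrizations of such curves by two Laurent series, in the two-matrix model~\cite{dkk} and in Zinn-Justin's perturbative treatment of the integral~\cite{zj}. They belong to the dispersionless Toda hierarchy, which is related to conformal welding~\cite{teo}. Our local result uses a parametrization of this kind, and identifies its coefficients with the free cumulants of two gradient flows. To our knowledge this identification and the global product formula are new.

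The paper has two main parts. Section~\ref{sec:system} states the product formula, and Section~\ref{sec:hc} presents the Hopf--Cole transformation. The proofs are gathered in Section~\ref{sec:proofs}.

\section{Background}

\subsection{The geometric Hopf--Cole transformation}
Given a potential $V$ on a Riemannian manifold, consider the problem of minimizing
\begin{equation}\label{eq:m}\tag{m}
\int \frac12\abs{\dot q}^2+\frac12\abs{\nabla V(q)}^2\,dt
\end{equation}
over paths with fixed endpoints. Up to boundary terms this is the cost $\int\frac12\abs{\dot q+\nabla V(q)}^2dt$ of steering the gradient flow. Suppose that $g^{jk}$ and $g^{jk}\partial_kV$ are affine functions of the coordinates, and that $q\mapsto(\partial_iV(q))_i$ is invertible with invertible Jacobian. Then \cite[Theorem~1]{leger} provides a change of variables $(q,\dot q)\to(\eta,\eta^*)$ under which the Euler--Lagrange equations become
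\begin{equation}\label{eq:flows}
\dot\eta=\nabla V(\eta),\qquad \dot\eta^*=-\nabla V(\eta^*).
\end{equation}
For the entropy on Wasserstein space, this is formally the factorization $\rho=\eta\eta^*$ of a Schrödinger bridge into solutions of a backward and a forward heat equation.

\subsection{The free entropy}
On the Wasserstein space $\calP(\R)$ consider the potentials
\[
\calV_0(\rho)=-\frac12\iint\ln\abs{x-x'}\,\rho(dx)\rho(dx'),\qquad
\calV(\rho)=\calV_0(\rho)+\frac14\int x^2\rho(dx).
\]
Their gradients are the vector fields $-H\rho$ and $x/2-H\rho$, where $H\rho(x)=\mathrm{p.v.}\int\rho(dx')/(x-x')$. In Eulerian coordinates the gradient of $\calV$ is $-\partial_x(\rho\,(x/2-H\rho))$. This is quadratic in $\rho$, so Assumption~2 of~\cite{leger} fails.

Since $\int(H\rho)^2\rho=\frac{\pi^2}{3}\int\rho^3$ (see~\cite{voiculescu}), problem~\eqref{eq:m} for $\calV_0$ is
\begin{equation}\label{eq:M}\tag{M}
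\begin{aligned}
&\minimize_{\varrho,\,u} && \calA(\varrho,u)=\int_0^1\!\!\int\frac12u^2\varrho+\frac{\pi^2}{6}\varrho^3\,dX\,ds\\
&\text{subject to:} && \partial_s\varrho+\partial_X(\varrho u)=0,\qquad \varrho_0=\mu,\ \ \varrho_1=\nu .
\end{aligned}
\end{equation}
Here $s\mapsto\varrho_s$ is a weakly continuous path of probability measures, and the constraint holds in the sense of distributions. The action is convex in $(\varrho,\varrho u)$, and a minimizer of finite action is unique by strict convexity, first in $\varrho$ and then in $u$. The Euler--Lagrange equations of~\eqref{eq:m} for $\calV_0$ and for $\calV$ are, respectively,
\begin{align}
\partial_sF+F\,\partial_XF&=0, & F&=u+i\pi\varrho,\label{eq:burgers}\\
\partial_tf+f\,\partial_xf&=x/4, & f&=v+i\pi\rho.\label{eq:EL}
\end{align}
They are imposed where the density is positive. We keep the letters $(s,X,\varrho,u)$ for $\calV_0$ and $(t,x,\rho,v)$ for $\calV$.

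Write $\Cx^\pm$ for the upper and lower half-planes. For a compactly supported probability measure $a$, the Cauchy transform and the $R$-transform are
\[
G_a(w)=\int\frac{a(dx)}{w-x},\qquad R_a(\zeta)=G_a^{-1}(\zeta)-\frac1\zeta\quad(\zeta\text{ near }0).
\]
Free convolution $\boxplus$ adds $R$-transforms. We denote by $D_\lambda a$ the image of $a$ under $x\mapsto\lambda x$, and by $\sigma_m$ the centered semicircle law of variance $m$, for which $R(\zeta)=m\zeta$. The minimizer of $\calV$ is $\sigma=\sigma_1$.

The gradient flow of $\calV$ is the free Ornstein--Uhlenbeck flow $\eta^*_t=D_{e^{-t/2}}\eta_0^*\boxplus\sigma_{1-e^{-t}}$, see~\cite{bs}. Put $r_\eta(\zeta)=R_\eta(\zeta)-\zeta$. Then for $V=\calV$ the system~\eqref{eq:flows} reads
\begin{equation}\label{eq:rflows}
\partial_tr_\eta=\tfrac12(\zeta r_\eta)',\qquad \partial_tr_{\eta^*}=-\tfrac12(\zeta r_{\eta^*})'.
\end{equation}

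\subsection{Equivalence of the two Euler--Lagrange equations}
The classical lens transformation relates~\eqref{eq:burgers} on $0<s<1$ to~\eqref{eq:EL} on $t\in\R$.

\begin{fact}\label{fact:lens}
Set $W=X-sF$, $Z=X+(1-s)F$ and
\begin{equation}\label{eq:lens}
t=\ln\frac{s}{1-s},\qquad x=\frac{X}{\sqrt{s(1-s)}},\qquad f=\sqrt{s(1-s)}\,F+\big(s-\tfrac12\big)x .
\end{equation}
Then
\begin{equation}\label{eq:wz}
x/2-f=e^{-t/2}W,\qquad x/2+f=e^{t/2}Z,
\end{equation}
and a $C^1$ function $F$ solves~\eqref{eq:burgers} if and only if $f$ solves~\eqref{eq:EL}.
\end{fact}

\begin{proof}
Substitution gives~\eqref{eq:wz}. The vector field $\calL=s(1-s)(\partial_s+F\partial_X)$ satisfies $\calL t=1$ and $\calL x=f$, so $\calL=\partial_t+f\partial_x$. Moreover $\calL W=-s\calL F$ and $\calL Z=(1-s)\calL F$. Hence~\eqref{eq:wz} gives $\calL f=x/4+\sqrt{s(1-s)}\,\calL F$.
\end{proof}

\section{A free Schrödinger system}\label{sec:system}

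The product formula holds for general marginals. We prove its uniqueness for the following class.

\begin{definition}
$\calD$ is the set of Hölder continuous probability densities on $\R$ whose support is a compact interval $[\alpha,\beta]$, and which are bounded below on it by a positive multiple of $\sqrt{(x-\alpha)(\beta-x)}$.
\end{definition}

\begin{theorem}\label{th:product}
Let $\mu,\nu$ be compactly supported probability measures for which the infimum in~\eqref{eq:M} is finite. Let $I_0=[\alpha_0,\beta_0]$ and $I_1=[\alpha_1,\beta_1]$ be the convex hulls of their supports, and let $F=u+i\pi\varrho$ be given by the minimizer. Then there are probability measures $a_0$ on $I_0$ and $a_1$ on $I_1$, and a constant $\kappa>0$, such that
\begin{equation}\label{eq:product}
G_{a_0}\big(X-sF(s,X)\big)\;G_{a_1}\big(X+(1-s)F(s,X)\big)=\kappa
\end{equation}
for almost every $(s,X)$ with $\varrho_s(X)>0$.

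If $\mu,\nu\in\calD$, then the triple $(a_0,a_1,\kappa)$ is unique. Distinct pairs in $\calD\times\calD$ have distinct triples.
\end{theorem}

The infimum is finite, for instance, when $\mu$ and $\nu$ have densities in $L^3$, because $\int\varrho^3$ is displacement convex. The proof of the theorem starts from a parametrization of the minimizer by a rectangle
\[
Q=\{\tau=\theta+iy:\ 0<\theta<\pi,\ 0<y<L\}.
\]

\begin{prop}\label{prop:hodograph}
Let $\mu,\nu\in\calD$. There are $L>0$ and holomorphic functions $W\colon Q\to\Cx^-$ and $Z\colon Q\to\Cx^+$, continuous on $\overline Q$, with the following properties.
\begin{enumerate}[a)]
\item $W$ maps the bottom side homeomorphically onto $I_0$, and $\im Z=\pi\mu(W)$ on that side. Likewise $Z$ maps the top side homeomorphically onto $I_1$, and $\im W=-\pi\nu(Z)$ on that side.
\item $W$ and $Z$ are real on the vertical sides. For $0<y\le L$ we have $W(iy)>\beta_0$ and $W(\pi+iy)<\alpha_0$. For $0\le y<L$ we have $Z(iy)>\beta_1$ and $Z(\pi+iy)<\alpha_1$.
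\item Each of $W,Z$ extends holomorphically, with nonzero derivative, across the three open sides on which it is real.
\item For $\tau\in Q$ let $s\in(0,1)$ be the number for which $X=(1-s)W(\tau)+sZ(\tau)$ is real. Then $\tau\mapsto(s,X)$ is a diffeomorphism from $Q$ onto the set $\{0<s<1,\ \varrho>0\}$ of the minimizer of~\eqref{eq:M}, and $F(s,X)=Z(\tau)-W(\tau)$.
\end{enumerate}
\end{prop}

The use of conformal coordinates is borrowed from the theory of limit shapes~\cite{ko,kp}. The proof also shows that the set $\{\varrho>0\}$ is convex; results of that kind were obtained by other methods in~\cite{cmp}.

For $\mu,\nu\in\calD$ we can let $s$ tend to $0$ and to $1$ in~\eqref{eq:product}. This gives, in the interior of $I_0$ and of $I_1$ respectively,
\[
\begin{cases}
G_{a_0}(X-i0)\;G_{a_1}\big(X+u_0(X)+i\pi\mu(X)\big)=\kappa,\\[2pt]
G_{a_0}\big(X-u_1(X)-i\pi\nu(X)\big)\;G_{a_1}(X+i0)=\kappa,
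\end{cases}
\]
where $u_0,u_1$ are the initial and final velocities. This is our analogue of the Schrödinger system.

\begin{example}
Take $\mu=\sigma_{m_0}$ and $\nu=\sigma_{m_1}$. Then $W=2\sqrt{m_0}\cos\tau$ and $Z=2\sqrt{m_1}\cos(\tau-iL)$, where $2\sqrt{m_0m_1}\sinh L=1$. We find $G_\mu(W)=e^{i\tau}/\sqrt{m_0}$ and $G_\nu(Z)=e^{-i\tau-L}/\sqrt{m_1}$. So in this case $a_0=\mu$, $a_1=\nu$ and $\kappa=1-e^{-2L}$.
\end{example}

\section{Hopf--Cole transformation}\label{sec:hc}

\subsection{The transformation for the free entropy}
For a compactly supported probability measure $\eta$, let $g_\eta$ be the inverse of the map $\zeta\mapsto1/\zeta+r_\eta(\zeta)$. It is defined at first near $\infty$, and we specify its continuation in each of the two theorems below. Our transformation relates a state $(\rho,v)$ to a pair $(\eta,\eta^*)$ by the equation
\begin{equation}\label{eq:HC}\tag{HC}
g_\eta\Big(\frac{x/2+f}{c}\Big)\;g_{\eta^*}\Big(\frac{x/2-f}{c}\Big)=1,\qquad f=v(x)+i\pi\rho(x),
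\end{equation}
imposed where $\rho(x)>0$. The constant $c>0$ normalizes the mass of $\rho$.

\subsubsection*{Near the semicircle law}
For $N>1$ let $\calW_N$ be the Banach algebra of Laurent series $h=\sum h_k\zeta^k$ with real coefficients and finite norm $\norm h_{(N)}=\sum N^{\abs k}\abs{h_k}$. Let $\calU_\eps$ be the set of compactly supported probability measures $\eta$ with $\norm{r_\eta}_{(2)}<\eps$.

\begin{definition}
A \emph{regular state} is a pair $(\rho,v)$, where $\rho(x)=h(x)\sqrt{(x-\alpha)(\beta-x)}$ is a probability density on an interval $[\alpha,\beta]$, and $h>0$ and $v$ are real-analytic on $[\alpha,\beta]$. Parametrize the interval by $x=m+\ell(\xi+\xi^{-1})$, with $\ell>0$ and $\xi$ on the upper unit half-circle. Then $f=v+i\pi\rho$ is a Laurent series in $\xi$ with real coefficients. The \emph{distance to equilibrium} of the state is
\[
\abs m+\abs{\ell-1}+\norm{f-\tfrac12(\xi-\xi^{-1})}_{(4)}\in[0,\infty].
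\]
It vanishes exactly at $(\sigma,0)$.
\end{definition}

Let $\eps$ be small and $\eta,\eta^*\in\calU_\eps$. Write $r=r_\eta=\sum r_k\zeta^k$ and $r^*=r_{\eta^*}=\sum r_k^*\zeta^k$. The maps $1/\zeta+r$ and $1/\zeta+r^*$ are injective on $\abs\zeta<3/2$, which defines $g_\eta$ and $g_{\eta^*}$. Equation~\eqref{eq:HC} then takes the parametric form
\begin{equation}\label{eq:param}
\begin{gathered}
z=c\big(\zeta+r(1/\zeta)\big),\qquad w=c\big(1/\zeta+r^*(\zeta)\big),\\
x=z+w=c\big(R_\eta(1/\zeta)+R_{\eta^*}(\zeta)\big),\qquad f=\tfrac12(z-w).
\end{gathered}
\end{equation}
Here $\zeta$ runs over the points of $\Cx^+\cap\{2/3<\abs\zeta<3/2\}$ at which $x$ is real, and we take
\begin{equation}\label{eq:c}
c=\Big(1-\sum_{k\ge1}k\,r_kr_k^*\Big)^{-1/2}.
\end{equation}

\begin{theorem}\label{th:local}
There are $\eps,\delta>0$ with the following properties. Every real power series of norm $\norm r_{(2)}<\eps$ is $r_\eta$ for a unique $\eta\in\calU_\eps$. For $\eta,\eta^*\in\calU_\eps$, formulas~\eqref{eq:param} and~\eqref{eq:c} define a regular state $\Psi(\eta,\eta^*)=(\rho,v)$. Moreover:
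\begin{enumerate}[a)]
\item $\Psi(\sigma,\eta^*)=(\eta^*,H\eta^*-x/2)$, and exchanging $\eta$ and $\eta^*$ changes $v$ to $-v$.
\item $\Psi$ is injective, and its image contains every regular state whose distance to equilibrium is less than $\delta$.
\item Let $(\eta_t,\eta_t^*)$ be a path in $\calU_\eps\times\calU_\eps$ such that $r_{\eta_t}$ and $r_{\eta^*_t}$ are $C^1$ with values in $\calW_2$. Then $\Psi(\eta_t,\eta_t^*)$ solves the Euler--Lagrange equations~\eqref{eq:EL} if and only if
\[
\dot\eta=\nabla\calV(\eta),\qquad\dot\eta^*=-\nabla\calV(\eta^*).
\]
\end{enumerate}
\end{theorem}

The first assertion, on the existence of $\eta$, goes back to Bercovici and Voiculescu~\cite{bv}.

\subsubsection*{Far from the semicircle law}
If $\eta=a\boxplus\sigma$, then $r_\eta=R_a$. Hence $g_\eta=G_a$, which is defined on all of $\Cx\setminus\R$. With this continuation, \eqref{eq:HC} holds along the minimizers of Theorem~\ref{th:product}.

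\begin{theorem}\label{th:global}
In the setting of Theorem~\ref{th:product}, let $(\rho_t,v_t)_{t\in\R}$ be obtained from the minimizer by~\eqref{eq:lens}. Put $c=\kappa^{-1/2}$ and
\[
\eta_t=D_{e^{t/2}/c}\,a_1\boxplus\sigma,\qquad \eta_t^*=D_{e^{-t/2}/c}\,a_0\boxplus\sigma .
\]
Then $\dot\eta=\nabla\calV(\eta)$ and $\dot\eta^*=-\nabla\calV(\eta^*)$ on $\R$, and~\eqref{eq:HC} holds for almost every $(t,x)$ with $\rho_t(x)>0$.

On the set of all states $(\rho_t,v_t)$ that arise from some $\mu,\nu\in\calD$ and $t\in\R$, the assignment $(\rho_t,v_t)\mapsto(\eta_t,\eta_t^*)$ is a well-defined injective map.
\end{theorem}

We do not characterize the pairs $(\eta,\eta^*)$ that occur far from $(\sigma,\sigma)$. We also make no claim about solutions of~\eqref{eq:EL} that are covered by neither theorem.

\subsubsection*{Correspondence with the classical transformation}
Let $\gamma$ be the standard Gaussian density. The analogy is as follows.
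\begin{center}
\begin{tabular}{|c c|}\hline
\textbf{Entropy relative to $\gamma$} & \textbf{Free entropy $\calV$}\\ \hline
equilibrium $\gamma$ & equilibrium $\sigma$\\ \hline
Ornstein--Uhlenbeck flow & free Ornstein--Uhlenbeck flow\\ \hline
$\rho\propto\eta\eta^*/\gamma$ & equation~\eqref{eq:HC}\\ \hline
conserved constant $\int\eta\eta^*/\gamma$ & conserved constant $c$\\ \hline
Schrödinger potentials & measures $a_0,a_1$\\ \hline
\end{tabular}
\end{center}

\begin{example}
Let $\eta=\sigma_m$ and $\eta^*=\sigma_{m^*}$, with $m,m^*$ close to $1$. Then $x=c(m/\zeta+m^*\zeta)$ and $c^{-2}=m+m^*-mm^*$. So $\rho$ is the semicircle law whose inverse variance is $1/m+1/m^*-1$. The formula $\rho\propto\eta\eta^*/\gamma$ gives the same rule for Gaussians.
\end{example}

\begin{example}
Let $r=Ae^{3t/2}\zeta^2$ and $r^*=Be^{-3t/2}\zeta^2$, so that $c^{-2}=1-2AB$. As long as both series are small, \eqref{eq:param} is an explicit solution of~\eqref{eq:EL} which is algebraic in $x$. Thus $\eta$ and $\eta^*$ differ from $\sigma$ only in their third free cumulant.
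\end{example}

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Prop.~\ref{prop:hodograph}]
\emph{Step 1: a system for the boundary values.}
For $p=\sum_{k\ge1}p_k\sin k\theta$ in $L^2(0,\pi)$ define
\[
T_Lp=\sum_{k\ge1}\frac{k}{\sinh kL}\,p_k\sin k\theta .
\]
This operator is symmetric and has norm $1/\sinh L$. Let $K_L(\theta,\theta')$ be its kernel. By the series, $K_L(\theta,\theta')/(\sin\theta\sin\theta')$ extends continuously to all $L>0$ and $\theta,\theta'\in[0,\pi]$.

This extension is strictly positive. Indeed, consider the harmonic function on $Q$ equal to $p$ on the bottom side and to $0$ on the other sides. Its inward normal derivative on the top side is $T_Lp$. Let $\psi\colon Q\to\Cx^+$ be a conformal map sending the midpoint of a vertical side to $\infty$. The Poisson formula in $\Cx^+$ gives
\[
K_L(\theta,\theta')=\frac{\abs{\psi'(\theta+iL)}\,\abs{\psi'(\theta')}}{\pi\,\abs{\psi(\theta+iL)-\psi(\theta')}^2}.
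\]
On the horizontal sides $\psi'$ vanishes only at the corners, where its zeros are simple. Therefore, uniformly for $L$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{eq:kernel}
C^{-1}\sin\theta\sin\theta'\le K_L(\theta,\theta')\le C\sin\theta\sin\theta'.
\end{equation}

We claim that there are $L>0$ and decreasing bijections $x_j\colon[0,\pi]\to I_j$ such that
\begin{equation}\label{eq:system}
-x_0'=T_Lq,\qquad -x_1'=T_Lp,\qquad\text{where } p=\pi\mu\circ x_0,\quad q=\pi\nu\circ x_1 .
\end{equation}
Fix $0<L_-<L_+$. Consider the closed convex set of triples $(x_0,x_1,L)$, where $x_j$ is a continuous nonincreasing map of $[0,\pi]$ onto $I_j$ and $L\in[L_-,L_+]$. For such a triple, $p$ and $q$ are nonnegative and not identically zero. Define a new triple by
\[
-\tilde x_0'=\lambda_0T_Lq,\qquad-\tilde x_1'=\lambda_1T_Lp,\qquad\tilde x_j(0)=\beta_j,
\]
where $\lambda_j>0$ is chosen so that $\tilde x_j(\pi)=\alpha_j$, and let $\tilde L$ be the point of $[L_-,L_+]$ nearest to $L/\lambda_0$. This map is continuous for the uniform norm. By~\eqref{eq:kernel} the functions $\tilde x_j$ are uniformly Lipschitz. Schauder's theorem gives a fixed point.

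At a fixed point, $-x_j'$ is comparable to $\sin\theta$. As $\mu$ and $\nu$ have mass one, a change of variables gives
\[
\pi=\int_0^\pi(-x_0')\,p\,d\theta=\lambda_0\langle p,T_Lq\rangle,\qquad \pi=\lambda_1\langle q,T_Lp\rangle.
\]
So $\lambda_0=\lambda_1=:\lambda$, and $\pi\le\lambda\pi^3\norm\mu_\infty\norm\nu_\infty/\sinh L$. The same change of variables gives
\begin{align*}
\frac1\pi\Big(\int_{I_0}\frac1\mu+\int_{I_1}\frac1\nu\Big)
&=\lambda\iint K_L(\theta,\theta')\Big(\frac{q(\theta')}{p(\theta)}+\frac{p(\theta)}{q(\theta')}\Big)d\theta\,d\theta'\\
&\ge2\lambda\,\langle\sin,T_L\sin\rangle=\frac{\pi\lambda}{\sinh L},
\end{align*}
and the left side is finite because $\mu,\nu\in\calD$. Thus $\lambda/\sinh L$ lies between two positive constants that depend only on $\mu$ and $\nu$. Choose $L_\pm$ so that $L=L_-$ forces $\lambda<1$ and $L=L_+$ forces $\lambda>1$. On the other hand, the equation $\tilde L=L$ shows that $\lambda>1$ implies $L=L_-$, and that $\lambda<1$ implies $L=L_+$. Hence $\lambda=1$, which proves the claim.

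\emph{Step 2: the functions $W$ and $Z$.}
The rest of the proof applies to any solution of~\eqref{eq:system}. Set
\[
W(\tau)=c_0+\sum_{k\ge1}q_k\frac{\cos k\tau}{\sinh kL},\qquad
Z(\tau)=c_1+\sum_{k\ge1}p_k\frac{\cos k(\tau-iL)}{\sinh kL}.
\]
By~\eqref{eq:system} we can choose the real constants $c_0,c_1$ so that $W(\theta)=x_0(\theta)$ and $Z(\theta+iL)=x_1(\theta)$. Both functions are $2\pi$-periodic and take conjugate values at $\tau$ and $-\bar\tau$. They are holomorphic for $\abs y<L$ and $\abs{y-L}<L$ respectively. The odd periodic extensions of $p$ and $q$ are Hölder continuous. By Privalov's theorem on conjugate functions, $W$ and $Z$ are therefore continuous on $0\le y\le L$.

The harmonic function $h_0=\im Z$ equals $p$ on the bottom side of $Q$ and $0$ on the other sides. Likewise $h_1=-\im W$ equals $q$ on the top side and $0$ on the others. Since $-x_j'$ is comparable to $\sin\theta$, the definition of $\calD$ gives $p,q\ge C^{-1}\sin\theta$. By the maximum principle,
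\begin{equation}\label{eq:lower}
h_0\ge C^{-1}\sin\theta\,\sinh(L-y),\qquad h_1\ge C^{-1}\sin\theta\,\sinh y\qquad\text{in }Q.
\end{equation}
The Cauchy--Riemann equations now give $\partial_yW>0>\partial_yZ$ on the open side $\theta=0$, and the reverse inequalities on $\theta=\pi$. This proves a), b) and c).

\emph{Step 3: inversion.}
On the cylinder $\Sigma=\{0<y<L\}/2\pi\mathbf Z$, the functions $h_0/\sin\theta$ and $h_1/\sin\theta$ are real-analytic, even in $\theta$, and positive by~\eqref{eq:lower}. So $S=h_1/(h_0+h_1)$ is a real-analytic map from $\Sigma$ to $(0,1)$. It is the number $s$ in d). The series gives $h_1/\sin\theta\le Cy$ for $y\le L/2$. With~\eqref{eq:lower} this shows that $S\to0$ uniformly as $y\to0$. In the same way $S\to1$ as $y\to L$. Hence $S$ is proper.

We show that $S$ has no critical point. Fix $s\in(0,1)$ and put
\[
X_s=(1-s)W+sZ,\qquad U=\im X_s=(h_0+h_1)(s-S).
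\]
The function $U$ is harmonic and vanishes on the vertical sides. In $Q$ it is positive on a strip along the bottom and negative on a strip along the top. By the maximum principle every component of $Q\cap\{U>0\}$ meets the first strip, so this set is connected. Likewise $Q\cap\{U<0\}$ is connected.

Suppose that $\tau_0$ is a critical point with $S(\tau_0)=s$. By symmetry we may assume that $\tau_0$ lies in $Q$ or on an open vertical side. In the first case $U$ vanishes to order at least two at $\tau_0$, so at least four sectors of alternating sign meet there. In the second case $U$ vanishes to order at least three, so at least three such sectors lie in $Q$. Take three consecutive sectors in $Q$, and join the first to the third by a path in $Q$ on which $U$ keeps its sign. This gives a Jordan curve through $\tau_0$. In both cases its interior contains points where $U$ has the opposite sign, contrary to the maximum principle.

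So $S$ is a proper submersion from the connected surface $\Sigma$ onto an interval, and each level set is a circle. The circle meets both lines $\theta=0$ and $\theta=\pi$. It meets each of them once, since the reflection $\theta\mapsto-\theta$ is a nontrivial involution of the circle and so has at most two fixed points. Thus $Q\cap\{S=s\}$ is a single arc from the side $\theta=0$ to the side $\theta=\pi$. On this arc $X_s$ is real and $X_s'\ne0$. Since $U>0$ below the arc, $X_s$ decreases along it, from a value $\beta(s)$ to a value $\alpha(s)$. Therefore $\tau\mapsto(s,X)$ is a diffeomorphism from $Q$ onto the bounded set
\[
\Omega=\{(s,X):\ 0<s<1,\ \alpha(s)<X<\beta(s)\}.
\]

Define $F=u+i\pi\varrho=Z-W$ on $\Omega$, and $\varrho=0$ elsewhere. Then $F$ is bounded, and $\pi\varrho=h_0+h_1>0$ on $\Omega$. Near any point of $\Omega$ the function $F$ extends holomorphically in $X$ through the identity $F(s,X_s(\tau))=Z(\tau)-W(\tau)$. Differentiating in $s$ at fixed $\tau$ gives~\eqref{eq:burgers}. The functions $\alpha,\beta$ are smooth, and $F$ is continuous up to their graphs, where $\varrho$ vanishes. So the continuity equation holds on $(0,1)\times\R$.

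For a polynomial $\varphi$, integration over the circle $\{S=s\}$ and Cauchy's theorem give
\[
\int\varphi\,\varrho_s\,dX=-\frac1{2\pi i}\oint_{y=L/2}\varphi(X_s)\,(Z-W)\,dX_s ,
\]
with the contour oriented by increasing $\theta$. For $\varphi=1$ the right side does not depend on $s$, because $(Z-W)\,d(Z-W)$ is exact. As $s\to0$ it tends to $-\frac1{2\pi i}\oint\varphi(W)Z\,dW$. Moving the contour to $y=0$ and using a), we see that this equals $\int\varphi\,d\mu$. So $\varrho_s$ is a probability density that tends weakly to $\mu$ as $s\to0$. Likewise it tends to $\nu$ as $s\to1$.

\emph{Step 4: optimality.}
On the side $\theta=0$ the derivative $\partial_yX_s=-\partial_\theta U$ has the sign of $S-s$. Hence $\beta(s)=\min_yX_s(iy)$. As a minimum of affine functions, $\beta$ is concave, and $\beta'(s)=u(s,\beta(s))$. Similarly $\alpha$ is convex and $\alpha'(s)=u(s,\alpha(s))$. Consider the one-form on $(0,1)\times\R$ equal to
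\[
\begin{cases}
u\,dX+\frac12(\pi^2\varrho^2-u^2)\,ds&\text{on }\Omega,\\[2pt]
\beta'\,dX+\big((X-\beta)\beta''-\frac12(\beta')^2\big)\,ds&\text{for }X\ge\beta(s),\\[2pt]
\alpha'\,dX+\big((X-\alpha)\alpha''-\frac12(\alpha')^2\big)\,ds&\text{for }X\le\alpha(s).
\end{cases}
\]
It is continuous, and it is closed on each piece (on $\Omega$ by the real part of~\eqref{eq:burgers}). So it has a $C^1$ primitive $\phi$. The derivative $\partial_X\phi$ is bounded, and
\[
\partial_s\phi+\tfrac12(\partial_X\phi)^2\le\tfrac{\pi^2}2\varrho^2
\]
everywhere, with equality on $\Omega$. Let $(\tilde\varrho,\tilde u)$ be a competitor of finite action. By Young's inequality,
\[
(\partial_s\phi+\tilde u\,\partial_X\phi)\,\tilde\varrho\le\tfrac12\tilde u^2\tilde\varrho+\tfrac{\pi^2}6\tilde\varrho^3+\tfrac{\pi^2}3\varrho^3,
\]
with equality when $(\tilde\varrho,\tilde u)=(\varrho,u)$. The measures $\tilde\varrho_s$ have bounded second moments, so $\phi$ is an admissible test function on $[\eps,1-\eps]\times\R$. Hence, on this time interval, the action of $(\tilde\varrho,\tilde u)$ minus that of $(\varrho,u)$ is at least
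\[
\Big[\int\phi(s,\cdot)\,d(\tilde\varrho_s-\varrho_s)\Big]_{s=\eps}^{s=1-\eps}.
\]
This tends to $0$ with $\eps$, since $\partial_X\phi$ is bounded and both paths are $W_2$-continuous with the same endpoints. So $(\varrho,u)$ is the minimizer, which proves d).
\end{proof}

The next proof uses the Markov--Krein correspondence, in the following form (see~\cite{kerov}). Let $I=[\alpha,\beta]$. The formula
\begin{equation}\label{eq:MK}
G_a(w)=\frac1{w-\alpha}\exp\int_I\frac{e(x)\,dx}{w-x}
\end{equation}
is a bijection between probability measures $a$ on $I$ and functions $e\in L^\infty(I)$ with $0\le e\le1$. Extend $e$ by $1$ to the left of $I$ and by $0$ to the right, and let $Pe$ be its Poisson integral in either half-plane. Then $\arg G_a=\pi Pe$ in $\Cx^-$ and $\arg G_a=-\pi Pe$ in $\Cx^+$.

Taking arguments thus turns~\eqref{eq:product} into a linear equation. We solve it by Schwarz's alternating method, which preserves the bounds $0\le e\le1$ and does not require $W$ or $Z$ to be injective.

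\begin{proof}[Proof of Theorem~\ref{th:product}]
\emph{Step 1: existence and uniqueness for $\mu,\nu\in\calD$.}
By Prop.~\ref{prop:hodograph}\,d), equation~\eqref{eq:product} says that $G_{a_0}(W)\,G_{a_1}(Z)$ is a positive constant on $Q$. Let $e_j$ correspond to $a_j$ through~\eqref{eq:MK} on $I_j$. A holomorphic function with positive values is constant, so the condition is equivalent to
\begin{equation}\label{eq:harmonic}
(Pe_0)\circ W=(Pe_1)\circ Z\qquad\text{in }Q.
\end{equation}
We claim that~\eqref{eq:harmonic} is equivalent to the following pair of equations, for almost every $\theta\in(0,\pi)$:
\begin{equation}\label{eq:alternating}
e_0\big(W(\theta)\big)=Pe_1\big(Z(\theta)\big),\qquad
e_1\big(Z(\theta+iL)\big)=Pe_0\big(W(\theta+iL)\big).
\end{equation}
Indeed, \eqref{eq:alternating} follows from~\eqref{eq:harmonic} by taking nontangential limits on the horizontal sides, using a) and c) of Prop.~\ref{prop:hodograph}. Conversely, if~\eqref{eq:alternating} holds, then $e_j$ has a version that is continuous in the interior of $I_j$. So the difference of the two sides of~\eqref{eq:harmonic} tends to $0$ at each point of the open horizontal sides. By b), both sides tend to $0$ on the open side $\theta=0$ and to $1$ on the open side $\theta=\pi$. The difference is thus a bounded harmonic function that tends to zero on $\partial Q$ except at four points, so it vanishes. This proves the claim.

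By a), the right sides of~\eqref{eq:alternating} define a map from the set of pairs $(e_0,e_1)\in L^\infty(I_0)\times L^\infty(I_1)$ with values in $[0,1]$ to itself. By a) and b), the image of the closed bottom side under $Z$ is a compact subset of $\overline{\Cx^+}\setminus I_1$. The harmonic measure of $I_1$ is continuous and less than $1$ on $\overline{\Cx^+}\setminus I_1$, so its maximum on that image is less than $1$. The same holds for $I_0$ and the image of the top side under $W$. Hence the map is a strict contraction for the maximum of the two $L^\infty$ norms. Its unique fixed point gives a unique triple $(a_0,a_1,\kappa)$.

\emph{Step 2: the triple determines the marginals.}
The map $(W,Z)\colon Q\to\Cx^-\times\Cx^+$ is an injective immersion by d). It is proper, because $W$ or $Z$ is real at each point of $\partial Q$. So its image $\Gamma$ is a closed connected complex curve in $\Cx^-\times\Cx^+$. Two such curves that share an arc are equal. By d), $\Gamma$ determines the minimizer, and hence $\mu$ and $\nu$.

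By~\eqref{eq:alternating} we have $0<e_j<1$ in the interior of $I_j$. So $G_{a_j}$ is not real on any subinterval, and the support of $a_j$ is all of $I_j$. In particular the triple determines $\beta_0$ and $\beta_1$. Every real $w_0$ slightly larger than $\beta_0$ is $W(iy)$ for some $y\in(0,L)$. Since $G_{a_1}'<0$ on $(\beta_1,\infty)$, the number $Z(iy)$ is the only $z_0>\beta_1$ with $G_{a_0}(w_0)G_{a_1}(z_0)=\kappa$, and $G_{a_1}$ has a local inverse at $z_0$. By c), $\Gamma$ contains the graph of $w\mapsto G_{a_1}^{-1}(\kappa/G_{a_0}(w))$ over the points of $\Cx^-$ near $w_0$. So the triple determines $\Gamma$.

\emph{Step 3: general marginals.}
Let $\calA_*<\infty$ be the infimum in~\eqref{eq:M}. Let $\chi_n$ be a smooth probability density supported in $[-1/n,1/n]$, and let $\omega_{j,n}$ be the semicircle law with support $I_j+[-1/n,1/n]$. For $\eps_n\in(0,1)$ the measures
\[
\mu_n=(1-\eps_n)\,\mu*\chi_n+\eps_n\omega_{0,n},\qquad
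\nu_n=(1-\eps_n)\,\nu*\chi_n+\eps_n\omega_{1,n}
\]
belong to $\calD$. The displacement interpolation from $\omega_{0,n}$ to $\omega_{1,n}$ has finite action $C_n$. Choose $\eps_n\to0$ with $\eps_nC_n\to0$. The action is convex in $(\varrho,\varrho u)$ and invariant under translations, so convolution with $\chi_n$ does not increase it. Hence the minimizers $(\varrho^n,u^n)$ between $\mu_n$ and $\nu_n$ satisfy $\limsup\calA(\varrho^n,u^n)\le\calA_*$.

It follows that $\varrho^n$ is bounded in $L^3$, that $\sqrt{\varrho^n}\,u^n$ is bounded in $L^2$, and that $\varrho^nu^n$ is bounded in $L^{3/2}$. The paths $s\mapsto\varrho^n_s$ are uniformly Hölder continuous for $W_2$ and have bounded second moments. So along a subsequence $(\varrho^n,\varrho^nu^n)$ converges weakly to a competitor $(\varrho,\varrho u)$ for $\mu,\nu$. Both terms of the action are weakly lower semicontinuous. Therefore $(\varrho,u)$ is the minimizer, and each of the two terms converges.

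Convergence of the cubic term gives $\varrho^n\to\varrho$ strongly in $L^3$. Passing to a further subsequence, let $J$ be the weak limit of $\sqrt{\varrho^n}\,u^n$ in $L^2$. Then $\sqrt\varrho\,J=\varrho u$, so
\[
\norm J_{L^2}\ge\norm{\sqrt\varrho\,u}_{L^2}=\lim\norm{\sqrt{\varrho^n}\,u^n}_{L^2}.
\]
Hence this convergence is strong too. Along a subsequence, $F^n=u^n+i\pi\varrho^n$ then tends to $F$ almost everywhere on $\{\varrho>0\}$.

Let $(a_0^n,a_1^n,\kappa_n)$ be given by Step~1. Along a subsequence $a_j^n$ converges weakly to a probability measure $a_j$ on $I_j$, and the Cauchy transforms converge locally uniformly on $\Cx\setminus\R$. At almost every point of $\{\varrho>0\}$ we have $\varrho^n>0$ for large $n$, and then
\begin{align*}
\kappa_n&=G_{a_0^n}(X-sF^n)\,G_{a_1^n}(X+(1-s)F^n)\\
&\longrightarrow G_{a_0}(X-sF)\,G_{a_1}(X+(1-s)F).
\end{align*}
The limit is finite and nonzero, because both arguments are nonreal. It does not depend on the point, because $\kappa_n$ does not. So it is a constant $\kappa>0$.
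\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
\emph{Step 1: the state.}
For now let $r,r^*$ be any real power series of norm less than $\eps$. On $\abs\zeta<3/2$ the difference quotients of $1/\zeta+r(\zeta)$ are $-1/(\zeta\zeta')+O(\eps)$. So for small $\eps$ the map $w$ in~\eqref{eq:param} is injective on $\abs\zeta<3/2$, and $z$ is injective on $\abs\zeta>2/3$.

The coefficients are real, so $\im x/\im\zeta$ is real-analytic on the annulus $2/3\le\abs\zeta\le3/2$. It equals $1-\abs\zeta^{-2}+O(\eps)$ in $C^3$. Its zero set is therefore an analytic Jordan curve $\Lambda$, symmetric about $\R$ and $C^2$-close to the unit circle. Parametrize $\Lambda$ by $\theta=\arg\zeta$. Then $x$ is even and $C^2$-close to $2\cos\theta$, so it decreases on $[0,\pi]$ and has nondegenerate extrema. Also $\re f$ is even, while $\im f=\im z$ is odd and $C^1$-close to $\sin\theta$. Even analytic functions of $\theta$ are analytic functions of $x$. Hence $f=v+i\pi\rho$ defines a regular state, provided that $\rho$ has mass one. This follows from~\eqref{eq:c}:
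\begin{equation}\label{eq:mass}
\int\rho\,dx=-\frac1{2\pi i}\oint_\Lambda z\,dx=\frac1{2\pi i}\oint_\Lambda w\,dz=c^2\Big(1-\sum_{k\ge1}k\,r_kr_k^*\Big).
\end{equation}

\emph{Step 2: the measures, and a).}
Take $r=0$, so that $c=1$ and $z=\zeta$. The function $x=1/\zeta+\zeta+r^*(\zeta)$ is real on $\Lambda$ and has one simple pole inside. By the argument principle it maps the inside of $\Lambda$ conformally onto the complement of the support of $\rho$ in the Riemann sphere. The inverse map vanishes at $\infty$, and its boundary value from $\Cx^-$ has imaginary part $\pi\rho$. So it is $G_\rho$. This shows that $R_\rho=\zeta+r^*$ and that $x/2+v=\re G_\rho(x-i0)=H\rho$. Thus every series of norm less than $\eps$ comes from a measure, which is unique because its moments are determined, and the first half of a) holds. For the second half, exchange $r$ and $r^*$ and replace $\zeta$ by $1/\bar\zeta$. This changes $(z,w)$ to $(\bar w,\bar z)$, and $f$ to $-\bar f$.

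\emph{Step 3: b).}
Suppose that two pairs give the same state, and mark the second with tildes. Then $\tilde w^{-1}\circ w$ maps the inside of $\Lambda$ conformally onto the inside of $\tilde\Lambda$, and $\tilde z^{-1}\circ z$ does the same for the outsides. The two maps agree on $\Lambda$. By Morera's theorem they form an automorphism of the sphere that fixes $0$ and $\infty$, say $\zeta\mapsto\lambda\zeta$. Comparing the poles gives $\tilde c\lambda=c=\tilde c/\lambda$. Hence $\lambda=1$ and the pairs are equal.

Now take a regular state close to equilibrium, and put $z_0=x/2+f$ and $w_0=x/2-f$ as functions of $\xi$. They are close to $\xi$ and $\xi^{-1}$ in $\calW_4$. Let $\Pi_+$ and $\Pi_-$ be the projections of $\calW_2$ onto the powers $k\ge0$ and $k\le0$. For $\varphi\in\calW_2$ define
\[
\Phi(\varphi,z_0,w_0)=\Pi_+\big[\zeta^{-1}z_0(\zeta e^\varphi)\big]-\Pi_-\big[\zeta\,w_0(\zeta e^\varphi)\big].
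\]
We have $\norm{\zeta^ke^{k\varphi}}_{(2)}\le(2e^{\norm\varphi_{(2)}})^{\abs k}$. So $\Phi$ is an analytic map from $\{\norm\varphi_{(2)}<\ln2\}\times\calW_4\times\calW_4$ to $\calW_2$. It vanishes at $(0,\xi,\xi^{-1})$, where its derivative in $\varphi$ is the invertible operator $\Pi_++\Pi_-$. By the implicit function theorem, $\Phi=0$ has a small solution $\varphi$ when $\delta$ is small.

The equation $\Phi=0$ says precisely that $z=z_0(\zeta e^\varphi)$ and $w=w_0(\zeta e^\varphi)$ have the form~\eqref{eq:param} with a common constant $c$. For small $\delta$, this constant is close to $1$ and $r,r^*$ have norm less than $\eps$. The function $z+w$ is real on the curve $\abs{\zeta e^\varphi}=1$, so this curve is $\Lambda$. Finally~\eqref{eq:mass} shows that $c$ is given by~\eqref{eq:c}. So the state lies in the image of $\Psi$.

\emph{Step 4: c).}
Write dots for $\partial_t$ at fixed $\zeta$, and primes for $\partial_\zeta$. By the chain rule, \eqref{eq:EL} is equivalent to $(\dot f-x/4)\,x'=(\dot x-f)\,f'$ on the upper half of $\Lambda$. In terms of $z$ and $w$ this reads
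\begin{equation}\label{eq:tangent}
\frac{\dot z-z/2}{z'}=\frac{\dot w+w/2}{w'},
\end{equation}
and by analyticity it then holds on the whole annulus. The left side is holomorphic for $\abs\zeta>2/3$ and equals $(\dot c/c-\frac12)\zeta+O(1)$ at $\infty$. The right side is holomorphic for $\abs\zeta<3/2$ and equals $-(\dot c/c+\frac12)\zeta+O(\zeta^2)$ at $0$. If~\eqref{eq:tangent} holds, Liouville's theorem shows that $\dot c=0$ and that both sides equal $-\zeta/2$. These two equalities are~\eqref{eq:rflows}. Conversely, \eqref{eq:rflows} keeps each product $r_kr^*_k$ constant. Then $c$ is constant, and both sides of~\eqref{eq:tangent} equal $-\zeta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
Since $R_{D_\lambda a}(\zeta)=\lambda R_a(\lambda\zeta)$, the series $r_{\eta_t}$ and $r_{\eta_t^*}$ solve~\eqref{eq:rflows}. Since $G_{D_\lambda a}(\lambda w)=G_a(w)/\lambda$, formula~\eqref{eq:wz} gives
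\[
g_{\eta_t}\Big(\frac{x/2+f}{c}\Big)=c\,e^{-t/2}\,G_{a_1}(Z),\qquad
g_{\eta^*_t}\Big(\frac{x/2-f}{c}\Big)=c\,e^{t/2}\,G_{a_0}(W).
\]
By Theorem~\ref{th:product} the product of these two quantities is $c^2\kappa=1$.

Now let $\mu,\nu\in\calD$ and $\lambda=e^{t/2}$. If $(x_0,x_1,L)$ solves~\eqref{eq:system}, then $(x_0/\lambda,\lambda x_1,L)$ solves it for the marginals $D_{1/\lambda}\mu$ and $D_\lambda\nu$. The corresponding functions are $W/\lambda$ and $\lambda Z$, and the corresponding triple is $(D_{1/\lambda}a_0,D_\lambda a_1,\kappa)$. So the state and the pair at time $t$ for $(\mu,\nu)$ are the state and the pair at time $0$ for the dilated marginals. It remains to show that each of $(\rho_0,v_0)$ and $(\eta_0,\eta_0^*)$ determines the curve $\Gamma$, which in turn determines the marginals and the triple.

By~\eqref{eq:wz}, the state $(\rho_0,v_0)$ determines an arc of $\Gamma$, and hence $\Gamma$. The pair $(\eta_0,\eta_0^*)$ determines $D_{1/c}\,a_0$ and $D_{1/c}\,a_1$ through their $R$-transforms. The product of the Cauchy transforms of these two measures equals $1$ on $\Gamma/c$. The argument of Step~2 in the proof of Theorem~\ref{th:product} shows that they determine $\Gamma/c$. Finally, dilating $\Gamma$ by $1/c$ multiplies the mass of the associated density $\varrho_s$ by $c^{-2}$. So $c$ is determined as well.
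\end{proof}

\begin{thebibliography}{BCGL20}

\bibitem[BCGL20]{bcgl}
J.~Backhoff, G.~Conforti, I.~Gentil and C.~Léonard, \emph{The mean field Schrödinger problem: ergodic behavior, entropy estimates and functional inequalities}, Probab. Theory Related Fields \textbf{178} (2020).

\bibitem[BGH20]{bgh}
S.~Belinschi, A.~Guionnet and J.~Huang, \emph{Large deviation principles via spherical integrals}, arXiv:2004.07117.

\bibitem[BS01]{bs}
P.~Biane and R.~Speicher, \emph{Free diffusions, free entropy and free Fisher information}, Ann. Inst. H. Poincaré Probab. Statist. \textbf{37} (2001).

\bibitem[BV95]{bv}
H.~Bercovici and D.~Voiculescu, \emph{Superconvergence to the central limit and failure of the Cramér theorem for free random variables}, Probab. Theory Related Fields \textbf{103} (1995).

\bibitem[CMP24]{cmp}
P.~Cardaliaguet, S.~Muñoz and A.~Porretta, \emph{Free boundary regularity and support propagation in mean field games and optimal transport}, J. Math. Pures Appl. (2024).

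\bibitem[DKK93]{dkk}
J.-M.~Daul, V.~Kazakov and I.~Kostov, \emph{Rational theories of 2D gravity from the two-matrix model}, Nuclear Phys. B \textbf{409} (1993).

\bibitem[ECH26]{ech}
A.~Eldesoukey, Y.~Chen and A.~Halder, \emph{A generalized Sinkhorn algorithm for mean-field Schrödinger bridge}, arXiv:2604.06531.

\bibitem[Gui04]{guionnet}
A.~Guionnet, \emph{First order asymptotics of matrix integrals; a rigorous approach towards the understanding of matrix models}, Comm. Math. Phys. \textbf{244} (2004).

\bibitem[GZ02]{gz}
A.~Guionnet and O.~Zeitouni, \emph{Large deviations asymptotics for spherical integrals}, J. Funct. Anal. \textbf{188} (2002).

\bibitem[Ker98]{kerov}
S.~Kerov, \emph{Interlacing measures}, Kirillov's seminar on representation theory, Amer. Math. Soc. Transl. Ser.~2, vol.~181, 1998.

\bibitem[KO07]{ko}
R.~Kenyon and A.~Okounkov, \emph{Limit shapes and the complex Burgers equation}, Acta Math. \textbf{199} (2007).

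\bibitem[KP22]{kp}
R.~Kenyon and I.~Prause, \emph{Gradient variational problems in $\R^2$}, Duke Math. J. \textbf{171} (2022).

\bibitem[Lég19]{leger}
F.~Léger, \emph{A geometric perspective on regularized optimal transport}, J. Dynam. Differential Equations \textbf{31} (2019).

\bibitem[LL21]{legerli}
F.~Léger and W.~Li, \emph{Hopf--Cole transformation via generalized Schrödinger bridge problem}, J. Differential Equations \textbf{274} (2021), arXiv:1901.09051.

\bibitem[Mat94]{matytsin}
A.~Matytsin, \emph{On the large-$N$ limit of the Itzykson--Zuber integral}, Nuclear Phys. B \textbf{411} (1994).

\bibitem[MM26]{mm}
A.~Maillard and J.-C.~Mourrat, \emph{Efficient computation of the asymptotics of extensive-rank HCIZ integrals}, arXiv:2609.07771.

\bibitem[Teo09]{teo}
L.-P.~Teo, \emph{Conformal mappings and dispersionless Toda hierarchy}, Comm. Math. Phys. \textbf{292} (2009).

\bibitem[Voi93]{voiculescu}
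D.~Voiculescu, \emph{The analogues of entropy and of Fisher's information measure in free probability theory, I}, Comm. Math. Phys. \textbf{155} (1993).

\bibitem[ZJ02]{zj}
P.~Zinn-Justin, \emph{HCIZ integral and 2D Toda lattice hierarchy}, Nuclear Phys. B \textbf{634} (2002), arXiv:math-ph/0202045.

\end{thebibliography}

\end{document}
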